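\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[section]
\newenvironment{proof}[1][Proof]{\noindent{\bf #1:}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\SUB}{\mbox{SUB}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bx}{\bar{x}}
\newcommand{\by}{\bar{y}}
\newcommand{\bz}{\bar{z}}
\newcommand{\bb}{\bar{b}}
\newcommand{\bc}{\bar{c}}
\newcommand{\bL}{\bar{L}}
\newcommand{\bB}{\bar{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ceil}[1]{\lceil #1\rceil}

\begin{document}
\title{\Large Non-monotone Submodular Maximization with Knapsack Constraints:
An Exponent Independent of the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best algorithms for maximizing a non-negative submodular function on $n$
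elements under $d$ knapsack constraints rest on a continuous relaxation. Kulik,
Shachnai and Tamir showed that a ratio of $\alpha$ for the relaxation gives a
ratio of $\alpha-\eps$ for the discrete problem. The exponent of $n$ in their
running time grows with $1/\eps$.

We remove this dependence for every $\alpha<1$, for monotone and non-monotone
functions. Given an $\alpha$-approximation over packing polytopes for a class of
functions with mild closure properties, we obtain the ratio $\alpha-\eps$ with
$2^{\mathrm{poly}(d/\eps)}\, n^{\ceil{\alpha d/(1-\alpha)^2}+O(1)}$ steps and
calls to the given algorithm. In particular, if $\chi\geq 0.464$ is the optimal
ratio for the relaxation, then $\chi-\eps$ is attained with
$O_{d,\eps}(n^{1.68d+O(1)})$ value queries, in place of the known
$n^{O_{d,\eps}(1)}$. For $d\leq 2$ we obtain the ratio $\alpha$ itself in
polynomial time. Our main tool is a general theorem: any $\alpha$-approximation
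for the relaxation can be made to collect an additional $(1-\alpha)^2f(\emptyset)$,
up to an arbitrarily small error.
\end{abstract}

\section{Introduction}

Let $U$ be a universe of $n$ elements. A function $f:2^U\to\mathbb{R}$ is
{\em submodular} if
\[
f(S)+f(T)\geq f(S\cup T)+f(S\cap T)\qquad\mbox{for all } S,T\subseteq U,
\]
and {\em monotone} if adding elements never decreases it. Coverage functions are
monotone and submodular. Cut functions of graphs and digraphs are submodular
but, in general, not monotone.

We study the following problem, called $\SUB$. The input is a value oracle for a
non-negative submodular function $f$, a cost vector $\bc(i)\in\mathbb{Q}_+^d$ for
each $i\in U$, and a budget vector $\bL\in\mathbb{Q}_+^d$. A set is
{\em feasible} if its total cost is at most $\bL$. The goal is to find a feasible
set of maximum value.

For monotone $f$ and $d=1$, Sviridenko \cite{S04} obtained the ratio $1-e^{-1}$,
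which is optimal \cite{NW78}. For general $f$ and fixed $d$, Lee et al.\
\cite{LMNS09} obtained $1/5-\eps$. Their algorithm, and most later ones, use the
{\em extension by expectation} (or multilinear extension)
\[
F(\bx)=E[f(R)],\qquad \bx\in[0,1]^U,
\]
where $R$ contains each $i$ independently with probability $x_i$. We write
$R\sim\bx$.

Kulik, Shachnai and Tamir \cite[Theorem 2.6]{KST} proved that an
$\alpha$-approximation for maximizing $F$ under the budget constraints yields a
randomized $(\alpha-\eps)$-approximation for $\SUB$. This gave the ratio
$1-e^{-1}-\eps$ for monotone functions and $1/4-\eps$ in general. The constant
$1/4$ was later raised, through the continuous problem, to $0.325$ \cite{CVZ14},
$e^{-1}$ \cite{FNS11}, $0.372$ \cite{EN16}, $0.385$ \cite{BF19} and $0.401$
\cite{BF24}. Section~\ref{sec:recent} describes the latest bounds.

The reduction in \cite{KST} enumerates all sets of up to $\ceil{d\eps^{-4}}$
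elements, and loses $O(\eps)$ in the ratio. Its authors suggested that the
hardness of $d$-dimensional Knapsack may prevent much better running times. They
also asked whether the loss can be avoided when $\alpha<1$. We address both
points.

We first specify the continuous algorithms that we use. A {\em packing polytope}
is a set $P=\{\bx\in[0,1]^U \mid A\bx\leq\bar{a}\}$, where $A$ and $\bar a$ are
non-negative and given explicitly. A class $\cF$ of real-valued submodular
functions is {\em closed} if, together with $f:2^U\to\mathbb{R}$, it contains
\begin{enumerate}
\item $S\mapsto f(T\cup S)$ on the universe $U'$, for all disjoint
$T,U'\subseteq U$;
\item $S\mapsto \frac1N\sum_{j=1}^N f(S\cap X_j)$, for all
$X_1,\ldots,X_N\subseteq U$;
\item $S\mapsto f(S)+\sum_{i\in S}\lambda_i-\mu$, for all
$\lambda\in\mathbb{R}_+^U$ and $\mu\in\mathbb{R}$.
\end{enumerate}
The class of all submodular functions is closed. So are the monotone ones, and
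those for which $F$ has degree at most $k$, for any $k\geq1$. We call $\cA$ an
{\em $\alpha$-approximation for the continuous problem on $\cF$} if, given a
non-negative $f\in\cF$ and a packing polytope $P$, it returns $\bx\in P$ with
\[
E[F(\bx)]\geq\alpha\cdot\max\{f(S)\mid \one_S\in P\}.
\]
This asks more than \cite{KST}, where $f$ is fixed and $P$ has $d$ constraints.
The best continuous algorithms, both for monotone and for general functions, meet
the stronger requirement.

\subsection{Our Results}

Our main result (Theorem~\ref{thm:main}) is that, for every $\alpha<1$, it
suffices to enumerate sets of at most
\[
h=\left\lceil \frac{\alpha d}{(1-\alpha)^2}\right\rceil
\]
elements, however small $\eps$ is. An $\alpha$-approximation $\cA$ for the
continuous problem on a closed class yields an $(\alpha-\eps)$-approximation for
$\SUB$ that uses $2^{\mathrm{poly}(d/\eps)}n^{h+O(1)}$ steps and calls to $\cA$.
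For fixed $d$ we may therefore let $\eps$ tend to zero, and obtain the ratio
$\alpha-o(1)$ in polynomial time.

Let $\chi$ be the optimal continuous ratio for general submodular functions
\cite{CGLSZ}. We obtain a $(\chi-\eps)$-approximation for $\SUB$ with
$O_{d,\eps}(n^{1.68d+O(1)})$ value queries (Theorem~\ref{thm:chi}). The previous
bound for this ratio was $n^{O_{d,\eps}(1)}$ \cite[Corollary 3]{CGLSZ}.

For $d\leq2$ we remove the loss altogether (Theorem~\ref{thm:lossless}). This
answers the question of \cite{KST} for one or two constraints, under the above
requirement on $\cA$. For $d\geq3$ we prove only the ratio $\alpha-o(1)$.

Both results rest on Theorem~\ref{thm:gain}, which turns a guarantee of
$\alpha f(O)$ into a guarantee of almost $\alpha f(O)+(1-\alpha)^2f(\emptyset)$,
using $\cA$ as a black box. It lets the enumerated elements pay for the rounding
loss, even when $f$ is not monotone.

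\subsection{Recent Developments and Related Techniques}
\label{sec:recent}

Aggarwal and Lu \cite{AL26} raised the continuous ratio to $4/9$, and Aggarwal
and Du \cite{AD26} raised it to $2\sqrt3-3$. Both papers apply the reduction of
\cite{KST} to handle $\SUB$. Feldman and Kuhnle \cite{FK26} proved an upper bound
of $8/17$, which is slightly improved in \cite{AL26}. Chen et al.\ \cite{CGLSZ}
then characterized the optimal ratio $\chi\in[2\sqrt3-3,\,8/17]$.

Several of our steps have precedents. For monotone functions, one gains
$(1-\alpha)f(\emptyset)$ by simply subtracting $f(\emptyset)$ from $f$. This is
the standard way in which enumeration absorbs small losses
\cite{S04,CCPV11,FW14}. For non-monotone functions, such a gain is known for
particular algorithms. For instance, the analysis of the unconstrained double
greedy algorithm \cite{BFNS15} gives $f(O)/2+f(\emptyset)/4$. An affine lower
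bound on the objective is subtracted in the analysis of \cite{AD26}. Guessing the
value of a linear term and imposing it as a constraint is due to Sviridenko,
Vondr\'ak and Ward \cite{SVW17}, and was applied to non-monotone functions by Qi
\cite{Qi22}.

Creating slack before rounding the costs appears in \cite{BKW26} for linear
objectives, and in \cite{CGLSZ}. The latter builds on the reduction of knapsack
constraints to partition constraints in \cite{GNR}. For monotone functions and
$d=1$, the algorithms of \cite{BV14,EN19} avoid a growing exponent by guessing
approximate data about optimal elements. Finally, we use pipage rounding
\cite{AS04,CCPV11}, and we take from \cite{KST} the greedy ordering of the
optimum, the fixing procedure, and the bound on the value of an infeasible set.

\section{Maximizing Submodular Functions}

\subsection{Preliminaries}

\paragraph{Notation:}
The optimal value of an instance is $\mO$. We write $f_T(i)=f(T\cup\{i\})-f(T)$
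and $S-i=S\setminus\{i\}$. For a vector $\lambda$ we let
$\lambda(S)=\sum_{i\in S}\lambda_i$, and similarly for costs. Also,
$c_r(\bx)=\sum_i c_r(i)x_i$. The vector $\bx|_S$ agrees with $\bx$ on $S$ and is
zero elsewhere. For non-negative submodular $f$ we put
\[
M=f(\emptyset)+\sum_{i\in U}f(\{i\}),
\]
so that $0\leq f\leq M$. We ignore the trivial cases $M=0$ and $U=\emptyset$.

An oracle call, an arithmetic operation or a random draw counts as one step.
Approximation ratios hold in expectation. We use the fact that a submodular
function can be minimized exactly in $n^{O(1)}$ steps \cite{IFF01,Sch00}. Other
standard facts are collected in Appendix~\ref{app:basic}.

\paragraph{Overview:}
We guess a set $T$ of $h$ most profitable elements of an optimal solution. Every
other optimal element then contributes at most $f(T)/h$. Discarding $d$ of them
creates enough slack to round the costs. After that we need to guess only the
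rounded costs of the big elements, and the number of such guesses is independent
of $n$.

The discarded elements reduce the guarantee by at most $\alpha d f(T)/h$. On the
other hand, the remaining objective $S\mapsto f(T\cup S)$ has value $f(T)$ at the
empty set, so Theorem~\ref{thm:gain} returns an extra $(1-\alpha)^2f(T)$. Our
choice of $h$ makes the gain at least as large as the loss.

\subsection{A Theorem on the Value of the Empty Set}

\begin{theorem}
\label{thm:gain}
Let $\cA$ be an $\alpha$-approximation for the continuous problem on a closed
class $\cF$, where $\alpha\in[0,1]$. Let $f\in\cF$ be non-negative, let $P$ be a
packing polytope, and let $\eta\in(0,1]$. With $(n/\eta)^{O(1)}$ steps and calls
to $\cA$ we can compute a list $\Lambda\subseteq P$ such that, for every set $O$
with $\one_O\in P$,
\[
E\Big[\max_{\bx\in\Lambda}F(\bx)\Big]\geq
\alpha f(O)+\beta f(\emptyset)-\eta\max_{|S|\leq1}f(S),
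\]
where $\beta=(1-\alpha)^2$. If $f$ is monotone, we may take $\beta=1-\alpha$.
Each call to $\cA$ uses $P$ with at most one added constraint.
\end{theorem}

Let $v=f(\emptyset)$. In general we cannot apply $\cA$ to $f-v$, since this
function may be negative. We construct two repairs of $f$, both bounded below by
roughly $v$. The first deletes elements at random, and the second adds a linear
function $\lambda$. The point is that the same $\lambda$ bounds the damage caused
by the deletions.

\begin{lemma}
\label{lem:repair}
Given a non-negative submodular $f$ and $\delta\in(0,1)$, we can compute in
$(n/\delta)^{O(1)}$ steps a vector $\lambda\in\mathbb{R}_+^U$ and a function
$g(S)=\frac1N\sum_{j=1}^N f(S\cap X_j)$ such that, with probability at least
$1-\delta$, the following hold for all $S\subseteq U$:
\begin{enumerate}
\item[(i)] $g(S)\geq v-\delta M$;
\item[(ii)] $f(S)+\lambda(S)\geq v-\delta M$;
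\item[(iii)] $g(S)\geq f(S)-\lambda(U\setminus S)-\delta M$;
\item[(iv)] $\lambda(U)\leq v+\delta M$.
\end{enumerate}
\end{lemma}

A vector satisfying only (ii) and (iv) exists by Edmonds' min-max theorem
\cite{Ed70}. We need one that is linked to $g$ through (iii).

\medskip
\begin{proof}
Let $K=\ceil{7n^2/\delta}$ and $\rho=n^2M/K^2$, so that $7K\rho\leq\delta M$. We
construct vectors $\bb^K\geq\cdots\geq\bb^0$ and sets
$Z_{K+1}\supseteq\cdots\supseteq Z_1$, starting from $\bb^K=\one_U$ and
$Z_{K+1}=U$.

Once $\bb^k$ is known, define $f^k(S)=F(\bb^k|_S)$. This is the expectation of
$f(S\cap X)$ for $X\sim\bb^k$. Draw $N$ independent copies of $X$, and let
$g^k(S)$ be the average of $f(S\cap X)$ over these copies. Both $f^k$ and $g^k$
are submodular. For $k=K,\ldots,1$ do the following.
\begin{enumerate}
\item Let $Z_k$ minimize $g^k$ over the subsets of $Z_{k+1}$.
\item Let $w^k_i=\big(g^k(Z_k-i)-g^k(Z_k)\big)/k$ for $i\in Z_k$, and $w^k_i=0$
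otherwise.
\item Let $\bb^{k-1}=\bb^k-\one_{Z_k}/K$.
\end{enumerate}
Return $g=g^0$ and $\lambda=\sum_{k=1}^K w^k$. The choice of $Z_k$ gives
$w^k\geq0$. The vector $\bb^k$ equals $k/K$ on $Z_{k+1}$. In particular,
$f^K=f$, and $f^0(S)=v$ for every $S\subseteq Z_1$.

Take $N=O(K^4(n+\log(K/\delta)))$ sufficiently large. By Hoeffding's inequality
and a union bound, with probability at least $1-\delta$ we have
$|g^k(S)-f^k(S)|\leq\rho/n$ for all $k$ and $S$. Assume that this event holds.
Then, for $1\leq k\leq K$,
\begin{align}
f^k(Z_k)&\leq f^k(S)+2\rho &&\mbox{for } S\subseteq Z_{k+1},\label{eq:min}\\
\Big|w^k(S)-\frac1k\sum_{i\in S}\big(f^k(Z_k-i)-f^k(Z_k)\big)\Big|&\leq2\rho
&&\mbox{for } S\subseteq Z_k.\label{eq:w}
\end{align}
For any $S\subseteq U$ and $i\in S\cap Z_k$, multilinearity gives
$\partial_iF(\bb^k|_S)=\frac Kk(f^k(S)-f^k(S-i))$. The second derivatives of $F$
are at most $2M$ in absolute value. Hence, by Taylor's formula,
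\begin{equation}
\label{eq:taylor}
\Big|f^{k-1}(S)-f^k(S)-\frac1k\sum_{i\in S\cap Z_k}\big(f^k(S-i)-f^k(S)\big)\Big|
\leq\rho .
\end{equation}

\begin{claim}
$f^0(S)\geq v-2K\rho$.
\end{claim}
\begin{proof}
Fix $k$, and let $A=S\cap(Z_{k+1}\setminus Z_k)$. We have $\bb^0|_A=\bb^k|_A$
and $\bb^0|_{S\cap Z_k}\leq\bb^k|_{Z_k}$. By Lemma~\ref{lem:ext}(b) and
(\ref{eq:min}),
\[
f^0(S\cap Z_{k+1})-f^0(S\cap Z_k)\geq f^k(Z_k\cup A)-f^k(Z_k)\geq-2\rho .
\]
Sum over $k$ and use $f^0(S\cap Z_1)=v$.
\end{proof}

\begin{claim}
$f(S)+\lambda(S)\geq v-5K\rho$.
\end{claim}
\begin{proof}
Let $a_k=f^k(S\cap Z_{k+1})$, so that $a_K=f(S)$ and $a_0=v$. Fix $k\geq1$, and
let $W=S\cap Z_k$. By submodularity and (\ref{eq:min}),
\[
f^k(W)\leq a_k+f^k(Z_k)-f^k\big((S\cap Z_{k+1})\cup Z_k\big)\leq a_k+2\rho .
\]
For $i\in W$, submodularity gives $f^k(W-i)-f^k(W)\leq f^k(Z_k-i)-f^k(Z_k)$.
Applying (\ref{eq:taylor}) and (\ref{eq:w}) to $W$, we get
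\[
a_{k-1}=f^{k-1}(W)\leq f^k(W)+w^k(S)+3\rho\leq a_k+w^k(S)+5\rho .
\]
Summing over $k$ proves the claim.
\end{proof}

\begin{claim}
$f^0(S)\geq f(S)-\lambda(U\setminus S)-5K\rho$.
\end{claim}
\begin{proof}
Fix $k$, and again let $W=S\cap Z_k$. Then
\begin{align*}
\sum_{i\in W}\big(f^k(S)-f^k(S-i)\big)
&\leq f^k(S)-f^k(S\setminus W)\ \leq\ f^k(W)-f^k(\emptyset)\\
&\leq f^k(W)-f^k(Z_k)+2\rho\\
&\leq\sum_{i\in Z_k\setminus W}\big(f^k(Z_k-i)-f^k(Z_k)\big)+2\rho .
\end{align*}
The first and last inequalities are Lemma~\ref{lem:sets}(a), the second is
submodularity, and the third is (\ref{eq:min}) for the empty set. By
(\ref{eq:taylor}) and (\ref{eq:w}), it follows that
$f^k(S)-f^{k-1}(S)\leq w^k(U\setminus S)+5\rho$. Now sum over $k$.
\end{proof}

\begin{claim}
$\lambda(U)\leq v+7K\rho$.
\end{claim}
\begin{proof}
Applying (\ref{eq:w}) and (\ref{eq:taylor}) to $Z_k$ gives
$w^k(U)\leq f^{k-1}(Z_k)-f^k(Z_k)+3\rho$. Therefore,
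\[
\lambda(U)\leq f^0(Z_1)-f(Z_K)
+\sum_{k=2}^K\big(f^{k-1}(Z_k)-f^{k-1}(Z_{k-1})\big)+3K\rho .
\]
Here $f^0(Z_1)=v$ and $f(Z_K)\geq0$. The sets $Z_k$ are nested, so at most $n$
terms of the sum are nonzero. Since $|f^{k-1}-f^k|\leq nM/K$, each term is at
most $2\rho+2nM/K$, by (\ref{eq:min}). Thus the sum is at most
$2n\rho+2K\rho\leq4K\rho$.
\end{proof}

The four claims, together with $|g-f^0|\leq\rho$ and $7K\rho\leq\delta M$, give
(i)--(iv).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
If $f$ is monotone, it suffices to apply $\cA$ to $f-v$. In general, apply
Lemma~\ref{lem:repair} with $\delta=\eta/(3(n+1))$, and compute
\[
\mu_1=\min_S g(S),\qquad \mu_2=\min_S\big(f(S)+\lambda(S)\big).
\]
The functions $g-\mu_1$ and $f+\lambda-\mu_2$ are non-negative members of $\cF$.
Form $\Lambda$ as follows.
\begin{enumerate}
\item Run $\cA$ on $g-\mu_1$ and $P$ to obtain $\bx$. Add the points
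$\bx|_{X_1},\ldots,\bx|_{X_N}$.
\item For each multiple $\theta\in[0,3M]$ of $\delta M$, run $\cA$ on
$f+\lambda-\mu_2$ and $\{\by\in P\mid \lambda\cdot\by\leq\theta\}$. Add the
output $\by^\theta$.
\end{enumerate}
All these points lie in $P$. Condition on an outcome $(g,\lambda)$ that satisfies
(i)--(iv), and let $u=v-\lambda(O)$.

The average of the values $F(\bx|_{X_j})$ is the extension of $g$ at $\bx$. By
(iii) and (iv), $g(O)\geq f(O)-u-2\delta M$. Together with (i), this gives
\begin{align}
E\Big[\max_jF(\bx|_{X_j})\Big]&\geq\alpha g(O)+(1-\alpha)\mu_1\nonumber\\
&\geq\alpha f(O)+(1-\alpha)v-\alpha u-2\delta M. \label{eq:first}
\end{align}
By (iv), one of the values $\theta$ satisfies
$\lambda(O)\leq\theta\leq\lambda(O)+\delta M$. The set $O$ is feasible in the
corresponding call, so by (ii),
\begin{align}
E[F(\by^\theta)]&\geq\alpha\big(f(O)+\lambda(O)\big)+(1-\alpha)\mu_2-\theta
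\nonumber\\
&\geq\alpha f(O)+(1-\alpha)u-2\delta M. \label{eq:second}
\end{align}
Add $1-\alpha$ times (\ref{eq:first}) to $\alpha$ times (\ref{eq:second}). The
terms in $u$ cancel, and the best point of $\Lambda$ has conditional expected
value at least
\[
\alpha f(O)+(1-\alpha)^2v-2\delta M .
\]
This quantity is at most $M$, and $F\geq0$. Hence removing the conditioning costs
at most $\delta M$. Finally, $3\delta M\leq\eta\max_{|S|\leq1}f(S)$.
\end{proof}

\subsection{Rounding Instances with Slack}
\label{sec:round}

In this subsection all budgets equal $1$, and every singleton is feasible. Fix
$\eta\leq1/(2d)$ such that $1/(2\eta)$ is an integer, and a set of dimensions
$J\subseteq\{1,\ldots,d\}$. Let $B_r=1-\eta$ for $r\in J$ and $B_r=1$ otherwise,
and define
\[
U_J=\{i\in U\mid c_r(i)\leq\eta\mbox{ for all } r\notin J\}.
\]
A set $S$ is {\em $J$-regular} if $S\subseteq U_J$ and $\bc(S)\leq\bB$. Thus, in
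each dimension, it either leaves slack or has only cheap elements. A set
$S\subseteq U_J$ is {\em nearly regular} if $c_r(S)\leq B_r+\eta$ for all $r$.
The next lemma is the fixing procedure of \cite{KST}.

\begin{lemma}
\label{lem:fix}
From a nearly regular set $S$ we can obtain in polynomial time a feasible set
$S'\subseteq S$ with $f(S')\geq(1-2d\eta)f(S)$.
\end{lemma}
\begin{proof}
Suppose that $c_r(S)>1$. Then $r\notin J$, so all elements of $S$ cost at most
$\eta$ in dimension $r$. Greedily form $1/(2\eta)$ disjoint subsets of $S$, each
with $r$-th cost in $[\eta,2\eta)$. Removing any one of them restores constraint
$r$. By Lemma~\ref{lem:sets}(a) and non-negativity, one of these removals loses
at most $2\eta f(S)$. We repeat this at most $d$ times.
\end{proof}

Let
\[
\sigma=\frac{\eta^2}{20\ceil{\ln(7d^2/\eta)}},\qquad
\gamma=\frac{\eta\sigma}{2d}.
\]
An element of $U_J$ is {\em big} if one of its costs exceeds $\sigma$, and
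{\em small} otherwise. The {\em type} of a big element is its cost vector, with
each entry rounded down to a multiple of $\gamma$. A {\em profile} $k$ assigns
integers $k_\tau\geq0$ to the types $\tau$, such that
$\sum_\tau k_\tau\leq d/\sigma$ and $\sum_\tau k_\tau\tau\leq\bB$. There are at
most $(1+1/\gamma)^d$ types, so the number of profiles is at most
\begin{equation}
\label{eq:count}
\big(1+(1+1/\gamma)^d\big)^{d/\sigma}=2^{O(d^2\eta^{-2}\log^2(d/\eta))}.
\end{equation}
With each profile we associate the packing polytope
$P_{J,k}\subseteq[0,1]^{U_J}$ given by
\[
\sum_{i\ \mathrm{of\ type}\ \tau}x_i\leq k_\tau\quad\mbox{for all }\tau,
\qquad\quad
\sum_{i\ \mathrm{small}}x_i\bc(i)\leq\bB-\sum_\tau k_\tau\tau .
\]

\noindent{\bf Rounding Algorithm for a Profile}\\
{\bf Input:} A point $\bx\in P_{J,k}$.
\begin{enumerate}
\item While two big elements of the same type have fractional entries, apply to
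them a pipage step with equal weights (Lemma~\ref{lem:pipage}). Let $\bx'$ be the
result.
\item Draw $R\sim\bx'$. If $R$ is nearly regular, return the set given by
Lemma~\ref{lem:fix}. Otherwise return $\emptyset$.
\end{enumerate}

\begin{lemma}
\label{lem:round}
Every $J$-regular set $S$ satisfies $\one_S\in P_{J,k}$ for some profile $k$. For
every profile $k$ and every $\bx\in P_{J,k}$, the above algorithm returns a
feasible set of expected value at least $(1-2d\eta)(F(\bx)-\eta\mO)$.
\end{lemma}
\begin{proof}
A $J$-regular set has at most $d/\sigma$ big elements. Counting them by type
gives the required profile.

For the second statement, Lemma~\ref{lem:pipage} gives $E[f(R)]\geq F(\bx)$. In
$\bx'$, each type $\tau$ has total mass at most the integer $k_\tau$, and at most
one fractional entry. So $R$ has at most $k_\tau$ elements of this type. Rounding
the costs of the big elements of $R$ changed their total by at most
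$\gamma d/\sigma=\eta/2$ in each dimension. Let $Y_r$ be the $r$-th cost of the
small elements of $R$, minus its expectation. Then
\[
c_r(R)\leq B_r+\eta/2+Y_r .
\]
The variable $Y_r$ is a sum of independent centered variables bounded by
$\sigma$, and $E[Y_r^2]\leq\sigma$. Let $\mathcal{E}$ be the event that $R$ is
not nearly regular. By Bernstein's inequality,
\[
Pr[\mathcal{E}]\leq\sum_{r=1}^d Pr[Y_r>\eta/2]
\leq d\,e^{-\eta^2/(10\sigma)}\leq\Big(\frac{\eta}{7d}\Big)^2 .
\]

Next we bound $f(R)$. Split $R$ into singletons, and merge two parts whenever
their union is feasible. At the end, at most one part $S$ has
$\sum_rc_r(S)\leq1/2$. So there are at most $Q=1+2\sum_rc_r(R)$ parts, all
feasible, and $f(R)\leq Q\mO$ by Lemma~\ref{lem:sets}(b). This bound also holds
for $R=\emptyset$. Since $E[c_r(R)^2]^{1/2}\leq1+\eta/2+\sqrt\sigma\leq3$, we
have $E[Q^2]^{1/2}\leq7d$. The Cauchy--Schwarz inequality now gives
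\[
E[f(R)\one_{\mathcal{E}}]\leq7d\,\mO\sqrt{Pr[\mathcal{E}]}\leq\eta\mO .
\]
The statement follows from Lemma~\ref{lem:fix}.
\end{proof}

\subsection{A Randomized Approximation Algorithm}

For a feasible set $T$, the {\em residual instance} has objective
$S\mapsto f(T\cup S)$, budget $\bL'=\bL-\bc(T)$, and universe
$\{i\in U\setminus T\mid\bc(i)\leq\bL'\}$. Its objective is non-negative, all its
singletons are feasible, and its optimal value is at most $\mO$. We scale the
costs so that all its budgets are $1$. (If $L'_r=0$, then all remaining costs in
dimension $r$ are zero, and we simply set this budget to $1$.)

Let $\beta$ be as in Theorem~\ref{thm:gain}. For $\alpha,\eps\in(0,1)$, set
$h=\ceil{\alpha d/\beta}$ and $\eta=1/(2\ceil{2d/\eps})$.

\medskip
\noindent{\bf Approximation Algorithm for $\SUB$}\\
{\bf Input:} An instance with $f\in\cF$, and the algorithm $\cA$.
\begin{enumerate}
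\item For every feasible $T$ with $|T|\leq h$, record $T$ and form its residual
instance. For every $J\subseteq\{1,\ldots,d\}$ and every profile $k$ of this
instance:
\begin{enumerate}
\item Apply Theorem~\ref{thm:gain}, with parameter $\eta$, to the residual
objective on $U_J$ and the polytope $P_{J,k}$.
\item Round each point of the list to a set $S$, as in Section~\ref{sec:round},
and record $T\cup S$.
\end{enumerate}
\item Return a recorded set of largest value.
\end{enumerate}

\begin{lemma}
\label{lem:main}
The algorithm returns a feasible set of expected value at least
$(\alpha-\eps)\mO$.
\end{lemma}
\begin{proof}
All recorded sets are feasible. Let $O$ be an optimal solution. If $|O|\leq h$,
then $O$ is recorded. Otherwise, build $T\subseteq O$ in $h$ steps, each adding
an element of $O$ of largest marginal value. By submodularity, for
$i\in O\setminus T$ the value $f_T(i)$ is at most each of the $h$ selected
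marginals. These sum to $f(T)-f(\emptyset)\leq f(T)$, so
\begin{equation}
\label{eq:greedy}
f_T(i)\leq f(T)/h\qquad\mbox{for all } i\in O\setminus T.
\end{equation}

Consider the residual instance of this $T$. Let $J$ consist of the dimensions in
which some element of $O\setminus T$ costs more than $\eta$. For each $r\in J$
choose one such element, and let $O'$ be $O\setminus T$ without the chosen
elements. Then $O'$ is $J$-regular, and so it lies in some $P_{J,k}$. By
submodularity and (\ref{eq:greedy}),
\[
f(T\cup O')\geq\mO-d\,f(T)/h .
\]
By Theorem~\ref{thm:gain}, the best point of the list for $T,J,k$ has expected
value at least
\[
\alpha f(T\cup O')+\beta f(T)-\eta\mO
\geq(\alpha-\eta)\mO+\Big(\beta-\frac{\alpha d}{h}\Big)f(T)
\geq(\alpha-\eta)\mO .
\]
By Lemma~\ref{lem:round}, rounding this point gives expected value at least
\[
(1-2d\eta)(\alpha-2\eta)\mO\geq(\alpha-4d\eta)\mO\geq(\alpha-\eps)\mO .
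\]
\end{proof}

There are at most $n^h+1$ choices of $T$ and $2^d$ choices of $J$. Combining this
with (\ref{eq:count}) gives our main result.

\begin{theorem}
\label{thm:main}
Let $\cA$ be an $\alpha$-approximation for the continuous problem on a closed
class $\cF$, where $0<\alpha<1$, and let $h=\ceil{\alpha d/(1-\alpha)^2}$. For
every $\eps\in(0,1)$ there is a randomized $(\alpha-\eps)$-approximation
algorithm for $\SUB$ with objective in $\cF$ that uses
\[
2^{O(d^4\eps^{-2}\log^2(2d/\eps))}\cdot n^{h+O(1)}
\]
steps and calls to $\cA$. The hidden constants are absolute. For monotone
objectives, $h=\ceil{\alpha d/(1-\alpha)}$ suffices.
\end{theorem}

For fixed $d$ and $\eps=(\log n)^{-1/3}$, the first factor is $n^{o(1)}$. So if
$\cA$ runs in polynomial time, we obtain the ratio $\alpha-o(1)$ in polynomial
time.

For the class of all submodular functions, the algorithm of \cite{CGLSZ} gives
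$\alpha=\chi-\eps/2$ with $O_\eps(n^{O(1)})$ value queries (see
Appendix~\ref{app:oracle}). As $\alpha\leq8/17$, we have
$\alpha/(1-\alpha)^2\leq136/81<1.68$. This yields the following.

\begin{theorem}
\label{thm:chi}
There is an absolute constant $C$ such that, for all $d\geq1$ and $\eps>0$,
$\SUB$ has a randomized $(\chi-\eps)$-approximation algorithm that makes
$O_{d,\eps}(n^{1.68d+C})$ value queries. It runs in polynomial time for fixed $d$
and $\eps$.
\end{theorem}

For monotone functions we may use the continuous greedy algorithm \cite{CCPV11},
which attains $1-e^{-1}-\eps$ over packing polytopes in time polynomial in the
input size and $1/\eps$. Theorem~\ref{thm:main} then applies with
$h\leq\ceil{(e-1)d}$.

\section{A Lossless Approximation Algorithm for Two Constraints}

When $d\leq2$ no profiles are needed, since any fractional solution can be
rounded at the price of five elements. We may assume that $d=2$.

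\begin{lemma}
\label{lem:two}
Let $f$ be submodular, and let $m\geq0$ satisfy $f_\emptyset(i)\leq m$ for all
$i\in U$. Given $\bx\in[0,1]^U$, we can find in polynomial time a random set $S$
such that $c_r(S)\leq c_r(\bx)$ always holds for $r=1,2$, and
$E[f(S)]\geq F(\bx)-5m$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ext}(b), removing one unit of mass from a vector decreases $F$
by at most $m$. If $\sum_ix_i<2$, return $\emptyset$. Otherwise, for $r=1,2$, let
$\bz^r\leq\bx$ consist of the first two units of mass of $\bx$, in order of
decreasing $c_r$. Let $\sigma_r$ be the least $r$-th cost in the support of
$\bz^r$, and put $y_i=x_i-\max\{z^1_i,z^2_i\}$. Then
\[
F(\by)\geq F(\bx)-4m,\qquad c_r(\by)\leq c_r(\bx)-2\sigma_r .
\]
Restrict attention to the support of $\by$. There we can write
$c_r(i)=\sigma_ra_r(i)$ with $a_r(i)\in[0,1]$. Let $w_i=a_1(i)+a_2(i)\leq2$.
Elements with $w_i=0$ cost nothing, and we round them independently. Number the
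others $1,\ldots,p$ in increasing order of $t_i=a_1(i)/w_i\in[0,1]$.

Repeatedly apply a pipage step, with weights $w_i$, to the first two fractional
entries. We reach a vector $\by'$ with at most one fractional entry and
$E[F(\by')]\geq F(\by)$. Let $D_k=\sum_{i\leq k}w_i(y'_i-y_i)$, so that $D_p=0$.
While the prefix $\{1,\ldots,k\}$ has two fractional entries, each step preserves
its weighted sum. Afterwards, at most one of its entries can change. Hence
$|D_k|\leq2$, and summation by parts gives
\[
\Big|\sum_{i=1}^pa_1(i)(y'_i-y_i)\Big|
=\Big|\sum_{k=1}^{p-1}(t_{k+1}-t_k)D_k\Big|\leq2 .
\]
Since $D_p=0$, the same bound holds for $a_2$. Thus
$c_r(\by')\leq c_r(\by)+2\sigma_r\leq c_r(\bx)$. Setting the remaining fractional
entry to zero loses at most $m$.
\end{proof}

In the following algorithm, $h=\ceil{10/(1-\alpha)^2}$.

\medskip
\noindent{\bf Lossless Algorithm for $\SUB$ with $d=2$}\\
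{\bf Input:} An instance with $f\in\cF$, and an $\alpha'$-approximation for the
continuous problem, where $\alpha'=\max\{0,\alpha-1/n\}$.
\begin{enumerate}
\item For every feasible $T$ with $|T|\leq h$:
\begin{enumerate}
\item Record $T$. Form its residual instance, and delete all elements $i$ with
$f_T(i)>f(T)/h$.
\item Apply Theorem~\ref{thm:gain}, with $\eta=1/n$, to the residual objective
and the polytope of the two residual constraints.
\item Round each point of the list to a set $S$ by Lemma~\ref{lem:two}, and
record $T\cup S$.
\end{enumerate}
\item Return a recorded set of largest value.
\end{enumerate}

\begin{theorem}
\label{thm:lossless}
Let $\cF$ be closed, and fix $\alpha\in(0,1)$. Suppose that the continuous
problem on $\cF$, with at most three packing constraints, has an
$(\alpha-\eps)$-approximation running in time polynomial in the input size and
$1/\eps$. (A polynomial time $\alpha$-approximation is a special case.) Then
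$\SUB$ with $d\leq2$ and objective in $\cF$ has a polynomial time randomized
$\alpha$-approximation algorithm.
\end{theorem}
\begin{proof}
The above algorithm runs in polynomial time and records only feasible sets. Let
$O$ be an optimal solution. We may assume that $|O|>h$. Choose $T$ as in the
proof of Lemma~\ref{lem:main}. By (\ref{eq:greedy}), no element of $O\setminus T$
is deleted, and
\[
\mO\leq f(T)+(n-h)f(T)/h=nf(T)/h .
\]
Apply Theorem~\ref{thm:gain} to $O\setminus T$, and Lemma~\ref{lem:two} with
$m=f(T)/h$. Since $(1-\alpha')^2\geq10/h$, the expected value of the output is at
least
\[
\alpha'\mO+(1-\alpha')^2f(T)-\frac{\mO}{n}-\frac{5f(T)}{h}
\geq\Big(\alpha-\frac2n\Big)\mO+\frac{5f(T)}{h}\geq\alpha\mO .
\]
\end{proof}

\section{Discussion}

We have shown that, for $\alpha<1$, the precision of the reduction need not
affect the exponent of $n$. The condition $\alpha<1$ is needed. Affine functions
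form a closed class, on which linear programming gives $\alpha=1$, and an
efficient approximation scheme for two-dimensional Knapsack is W[1]-hard to
obtain \cite{KS10}. The exponent must also grow with $d$. Assuming Gap-ETH, any
constant ratio for $d$-dimensional Knapsack requires time $n^{\Omega(\sqrt d)}$
\cite[Theorem 1.4]{DKM24}. For randomized algorithms, both statements need the
randomized versions of the underlying assumptions.

Our results leave three questions. Does Theorem~\ref{thm:lossless} hold for every
fixed $d$? Can the closure assumption be dropped? And is $(1-\alpha)^2$ the best
coefficient in Theorem~\ref{thm:gain}? A larger one would directly lower the
exponent in Theorem~\ref{thm:chi}.

\appendix

\section{Basic Properties of Submodular Functions}
\label{app:basic}

Throughout, $f$ is submodular and $F$ is its extension by expectation. The facts
below are well known.

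\begin{lemma}
\label{lem:sets}
Let $S_1,\ldots,S_k$ be disjoint subsets of $S$ with union $W$, where $k\geq1$.
\begin{enumerate}
\item[(a)] $\sum_j\big(f(S)-f(S\setminus S_j)\big)\leq f(S)-f(S\setminus W)$.
\item[(b)] If $f(\emptyset)\geq0$, then $f(W)\leq\sum_jf(S_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), add $S_1,\ldots,S_k$ to $S\setminus W$ one at a time. By submodularity,
the $j$-th increment is at least $f(S)-f(S\setminus S_j)$. For (b), add them to
$\emptyset$. The $j$-th increment is at most $f(S_j)-f(\emptyset)$.
\end{proof}

\begin{lemma}
\label{lem:ext}
The function $F$ is affine in each variable, and the following hold.
\begin{enumerate}
\item[(a)] $\partial_i\partial_jF\leq0$ for all $i,j$. If $0\leq f\leq M$, then
each partial derivative of order $k\geq1$ is at most $2^{k-1}M$ in absolute
value.
\item[(b)] $\partial_iF\leq f_\emptyset(i)$. If $0\leq\bx\leq\by$, $\bz\geq0$ and
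$\by+\bz\leq\one_U$, then $F(\bx+\bz)-F(\bx)\geq F(\by+\bz)-F(\by)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A derivative in $k$ distinct variables is the expectation of a $k$-fold
difference of $f$. Such a difference has $2^{k-1}$ terms of each sign, and for
$k=2$ it is non-positive by submodularity. This proves (a). It follows that
$\nabla F$ is non-increasing in every coordinate, which gives (b).
\end{proof}

Let $x_i$ and $x_j$ be fractional, and let $w_i,w_j>0$. The line through $\bx$ in
the direction $\one_{\{i\}}/w_i-\one_{\{j\}}/w_j$ meets $[0,1]^U$ in a segment. A
{\em pipage step} moves to a random endpoint $\bx'$ of this segment, chosen so
that $E[\bx']=\bx$.

\begin{lemma}
\label{lem:pipage}
A pipage step preserves $w_ix_i+w_jx_j$, makes at least one of the two entries
integral, and satisfies $E[F(\bx')]\geq F(\bx)$.
\end{lemma}
\begin{proof}
The first two properties are immediate. The second derivative of $F$ along the
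segment is $-2\partial_i\partial_jF/(w_iw_j)\geq0$, so Jensen's inequality gives
the third.
\end{proof}

\section{The Continuous Algorithm with a Value Oracle}
\label{app:oracle}

Chen et al.\ \cite[Theorem 1]{CGLSZ} prove the following. Let
$H:[0,1]^n\to\mathbb{R}_+$ be $C^1$ with a coordinatewise non-increasing
gradient, and let $P\subseteq[0,1]^n$ be non-empty, compact, convex and
down-closed. For each fixed $\eps>0$, a randomized polynomial time algorithm
returns $\bx\in P$ with $E[H(\bx)]\geq(\chi-\eps)\max_PH$. It makes
$O_\eps(n^6\log^2(2n))$ exact value or gradient queries to $H$, and
$O_\eps(n^{19}\log^6(2n))$ linear maximizations over $P$.

A value oracle for $f$ only lets us estimate $F$. To use this theorem as a black
box, we construct a function $H$ that is close to $F$ and can be evaluated
exactly.

\begin{lemma}
For each fixed $\eps>0$, the continuous problem on the class of all submodular
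functions has a polynomial time $(\chi-\eps)$-approximation that makes
$O_\eps(n^{C'})$ value queries, where $C'$ is an absolute constant.
\end{lemma}
\begin{proof}
Delete all $i$ with $\one_{\{i\}}\notin P$. Then $M\leq(n+1)\mO$, where
$\mO=\max\{f(S)\mid\one_S\in P\}$. Fix a non-decreasing, piecewise polynomial
$C^3$ function $s$ with $s(u)=0$ for $u\leq-1$ and $s(u)+s(-u)=1$. The function
$q(u)=s(u+2)-s(u-2)$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and
vanishes outside $(-3,3)$.

Let $\omega\in(0,1/2)$, and draw $\tau$ uniformly from $[0,1]^U$. For
$\bx\in[0,1]^U$ put
\[
z_i=\omega+(1-2\omega)x_i,\qquad u_i=(z_i-\tau_i)/\omega,\qquad y_i=s(u_i),
\]
and define
\[
\Psi_\tau(\bx)=F(\by),\qquad
\Phi_\tau(\bx)=s\Big(3-\sum_iq(u_i)\Big)\Psi_\tau(\bx).
\]
The $y_i$ are independent with $E[y_i]=z_i$, so $E[\Psi_\tau(\bx)]=F(\bz)$. As a
function of $\bx$, $F(\bz)$ is non-negative, has non-positive second partial
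derivatives, and is within $n\omega M$ of $F(\bx)$.

If four or more indices have $|u_i|\leq1$, then $\Phi_\tau$ and its gradient
vanish at $\bx$. Otherwise, all but three entries of $\by$ are integral and
locally constant. Hence eight value queries suffice to compute $\Phi_\tau(\bx)$
and its gradient exactly.

By Lemma~\ref{lem:ext}(a) and the chain rule, every partial derivative of
$\Phi_\tau$ or $\Psi_\tau$ of order $k\leq3$ is $O(M\omega^{-k})$. The two
functions agree near a given point $\bx$ unless at least three indices have
$|u_i|\leq3$. This has probability at most $(6n\omega)^3$. Thus
$E[\Phi_\tau(\bx)]-F(\bz)$, and each of its partial derivatives of order at most
two, is $O(n^3\omega M)$.

Let $\Phi$ be the average of $N=O(n\omega^{-6}\log(n/\omega))$ independent copies
of $\Phi_\tau$, with a sufficiently large constant. Apply Hoeffding's inequality,
with error $\omega M$, to the values and the derivatives of order at most two on
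a grid of spacing $\omega^4/n$. The bounds on the derivatives of order at most
three extend the estimates to the whole cube. So, with probability at least
$1-\omega$, the difference $\Phi(\bx)-F(\bz)$ and its partial derivatives of
order at most two are everywhere bounded in absolute value by
$\xi=C_0n^3\omega M$, for an absolute constant $C_0$. In this event,
\[
H(\bx)=\Phi(\bx)+\xi\Big(1+n^2-\Big(\sum_ix_i\Big)^2\Big)
\]
is non-negative, has non-positive second partial derivatives, and satisfies
$|H-F|=O(n^5\omega M)$.

Run the algorithm of \cite{CGLSZ} on $H$ with error $\eps/2$, using linear
programming over $P$. Return the zero vector if it exceeds its resource bounds or
outputs a point outside $P$. The expected value of $F$ at the output is at least
$(\chi-\eps/2-O(n^6\omega))\mO$. We take $\omega$ to be a small constant times
$\eps/n^6$. Each query to $H$ then costs at most $8N=(n/\eps)^{O(1)}$ value
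queries.
\end{proof}

\end{document}
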